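# Necessity of Convexity in Second-Order Mixed Symmetric Duality with Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far from convex the kernels of a pair of second-order mixed symmetric dual programs can be. Suppose that the kernels are of class $C^2$ on the whole space, both programs are feasible, and weak duality holds. We prove that every section of a kernel having a nondegenerate local minimizer is then convex on the whole space. In the Wolfe part of the pair, a strict local minimizer or coercivity is enough. We also prove that every coercive $C^2$ function that is second-order $F$-pseudoconvex with respect to its Newton directions is convex, whatever the sublinear functional $F$.

## 1. Introduction

A dual program is useful because its feasible points bound the primal value. Convexity guarantees such bounds, and much of duality theory seeks weaker assumptions that do the same. To judge how much weaker they are, one needs necessary conditions for duality.

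Dantzig et al. [1] introduced symmetric dual nonlinear programs, and Mond and Schechter [2] added support functions to them. Mangasarian [3] introduced the second-order dual. Mond [4] and Hanson [5] obtained its weak duality from second-order versions of convexity and invexity. Hou and Yang [6] and Gulati and Gupta [7] treated nondifferentiable second-order symmetric pairs of Mond-Weir and Wolfe type. Agarwal et al. [8] joined the two types in a mixed pair and proved weak duality under second-order $F$-convexity and $F$-pseudoconvexity. All these conditions are sufficient ones.

At first order, generalized convexity is a large extension of convexity. Craven and Glover [9] and Ben-Israel and Mond [10] showed that a function is invex exactly when its stationary points are global minimizers. In the opposite direction, Ball [11] proved that a $C^1$ function on a convex domain is strictly convex if its gradient is locally injective and it has a local supporting hyperplane at one point. Guerra and Tione [12] recently reproved this in their work on the constancy of the index of gradient maps. Weak duality, however, gives neither local injectivity of the gradient nor a bound on the Hessian determinant.

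In this paper, we ask whether the weak duality theorem of [8] has a converse: *does second-order weak duality force ordinary convexity?* It does for every section with a nondegenerate local minimizer (Theorem 3.3). Since only the duality inequality is used, no generalization of convexity can give weak duality for a feasible pair in which such a section is nonconvex. The key is a criterion for convexity (Theorem 3.1), in which the Hessian may be singular on an arbitrary set away from the minimizer. It also applies to $F$-pseudoconvex functions (Theorem 3.2) and to Mangasarian's dual (Section 4). We know of no earlier converse of this kind.

## 2. Preliminaries

Throughout, $\psi\in C^2(R^n)$. The support function of a nonempty compact convex set $C$ is denoted by $S(\cdot\mid C)$. A local minimizer is *nondegenerate* if the Hessian there is positive definite.

*Definition 2.1.* We call $(u,q)$ a *Newton pair* of $\psi$ if $\nabla\psi(u)+\nabla^2\psi(u)q=0$, and we put

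$$\beta(\psi)=\sup\left\{\psi(u)-\tfrac12q^T\nabla^2\psi(u)q:\ (u,q)\text{ is a Newton pair}\right\}.\tag{2.1}$$

Every stationary value of $\psi$ is at most $\beta(\psi)$.

*Definition 2.2* (see [8]). Let $F(x,u;\cdot)$ be sublinear, and write

$$a=\nabla\psi(u)+\nabla^2\psi(u)q,\qquad \omega(x)=\psi(x)-\psi(u)+\tfrac12q^T\nabla^2\psi(u)q.$$

Then $\psi$ is *second-order $F$-convex* at $u$ with respect to $q$ if $\omega(x)\ge F(x,u;a)$ for all $x$. It is *second-order $F$-pseudoconvex* there if, for all $x$, $F(x,u;a)\ge0$ implies $\omega(x)\ge0$.

If $F$-convexity is required for all $q\in R^n$ with one $F$, convexity follows at once by letting $|q|\to\infty$. Duality needs it only for feasible $q$, and we use it only at Newton pairs. Since $F(x,u;0)=0$, either property holds at all Newton pairs if and only if

$$\beta(\psi)\le\inf\psi.\tag{2.2}$$

*Definition 2.3.* A *well* of $\psi$ is a bounded open set $U$ with $\inf_U\psi<\min_{\partial U}\psi$.

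A function has a well if it is coercive, has a strict local minimizer, or has a nonempty bounded set of minimizers. A convex function with a well is coercive.

Given $u_0$ with $\psi(u_0)=0$, let $\Omega_c$, for $0<c\le\infty$, be the component of $\{\psi<c\}$ containing $u_0$. Then $\psi=c$ on $\partial\Omega_c$, and $\Omega_c=\bigcup_{c'<c}\Omega_{c'}$.

**Lemma 2.4.** *Let $\Omega_c$ be bounded and $\nabla\psi\ne0$ on $\partial\Omega_c$. Then $\overline\Omega_c$ has a neighborhood $N$ with $N\cap\{\psi\le c\}=\overline\Omega_c$. Every neighborhood of $\overline\Omega_c$ contains $\overline\Omega_b$ for some $b>c$.*

*Proof.* Near a boundary point, $\psi$ is a coordinate function. So locally $\{\psi<c\}$ is connected and dense in $\{\psi\le c\}$, which gives $N$. Choose a bounded open $N'\supset\overline\Omega_c$ whose closure lies in $N$ and in the given neighborhood. Then $b=\min_{\partial N'}\psi>c$ and $\Omega_b\subset N'$. □

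The next lemma is a form of the Chern-Lashof and Hartman-Nirenberg lemma [13]. We include a proof for completeness.

**Lemma 2.5.** *Let $\Psi\in C^2(R^n)$ have a singular Hessian throughout a nonempty bounded open set $Z$. Then $\nabla\Psi$ is constant on some segment joining a point of $Z$ to a point of $\partial Z$.*

*Proof.* Let $k<n$ be the largest rank of $\nabla^2\Psi$ on $Z$, and let $Z_0\subset Z$ be the open set where it is attained. Near a point of $Z_0$, the map $\nabla\Psi$ is a submersion with connected fibers onto a $k$-dimensional $C^1$ manifold. By symmetry, the tangent space $\ker\nabla^2\Psi(x)$ of a fiber is the normal space of that manifold at $\nabla\Psi(x)$. It is therefore constant along the fiber, and the fiber is an open part of an affine subspace. By continuation:

(∗) If $[x,x+d]\subset Z_0$ and $\nabla^2\Psi(x)d=0$, then $\nabla\Psi$ and $\ker\nabla^2\Psi$ are constant on $[x,x+d]$.

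Fix $x\in Z_0$ and $0\ne d\in N:=\ker\nabla^2\Psi(x)$. Let $t_1$ be the first $t>0$ with $x+td\notin Z_0$. For $0\le t<t_1$, the restriction $A_t$ of $\nabla^2\Psi(x+td)$ to $N^\perp$ is an invertible operator on $N^\perp$.

Given $\xi\in N^\perp$ and small $\delta>0$, put $x_\delta=x+\delta A_0^{-1}\xi$. The kernel varies continuously on $Z_0$, so there are $d_\delta\in\ker\nabla^2\Psi(x_\delta)$ with $d_\delta-d\in N^\perp$ and $d_\delta\to d$. Put $h_t=x_\delta-x+t(d_\delta-d)\in N^\perp$. For fixed $t<t_1$ and small $\delta$, (∗) gives

$$A_th_t+o(|h_t|)=\nabla\Psi(x_\delta+td_\delta)-\nabla\Psi(x+td)=\nabla\Psi(x_\delta)-\nabla\Psi(x)=\delta\xi+o(\delta).$$

Hence $A_t^{-1}\xi=\lim_{\delta\to0}h_t/\delta$ is affine in $t$. Thus $A_t^{-1}$ is bounded on $[0,t_1)$, and the rank at $x+t_1d$ is at least $k$. As this point is not in $Z_0$, it lies on $\partial Z$. □

**Lemma 2.6.** *Let $\beta(\psi)\le\kappa<b\le\infty$ with $\kappa\in R$. Let $O$ be a nonempty open set such that $\psi:O\to(\kappa,b)$ is proper. Let $\gamma(c)$ be either the minimum or the maximum of $|\nabla\psi|^2$ on $O\cap\{\psi=c\}$. Then $\gamma(c)$ is nondecreasing and $\gamma(c)/(c-\kappa)$ is nonincreasing.*

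*Proof.* There is no stationary point in $O$, so the flow of $\nabla\psi/|\nabla\psi|^2$ carries the compact level sets onto one another. Along it, $|\nabla\psi|^2$ has the continuous derivative $2\nabla\psi^T\nabla^2\psi\,\nabla\psi/|\nabla\psi|^2$. Hence $\gamma$ is locally Lipschitz.

Suppose that $\gamma'(c)$ exists, and let $u$ attain $\gamma(c)$. The multiplier rule gives $\nabla^2\psi(u)\nabla\psi(u)=\sigma\nabla\psi(u)$ for some $\sigma$. Comparison with the flow line through $u$ gives $\gamma'(c)=2\sigma$. If $\sigma\ne0$, then $(u,-\nabla\psi(u)/\sigma)$ is a Newton pair, so $c-\gamma(c)/(2\sigma)\le\kappa$. In all cases, $0\le\gamma'(c)\le\gamma(c)/(c-\kappa)$. □

## 3. Convexity in Second-Order Mixed Symmetric Dual Programs

Let $f\in C^2(R^{n_1}\times R^{m_1})$ and $g\in C^2(R^{n_2}\times R^{m_2})$. Let $C_i\subset R^{n_i}$ and $D_i\subset R^{m_i}$ be nonempty compact convex sets. The programs of [8] are as follows.

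**Primal problem (SMNP).** With $f$ evaluated at $(x^1,y^1)$ and $g$ at $(x^2,y^2)$, minimize

$$\begin{aligned}G={}&f+S(x^1\mid C_1)-(y^1)^T[\nabla_yf+\nabla_{yy}f\,p]-\tfrac12p^T\nabla_{yy}f\,p\\&+g+S(x^2\mid C_2)-(y^2)^Tz^2-\tfrac12r^T\nabla_{yy}g\,r\end{aligned}$$

subject to $z^i\in D_i$ and

$$\nabla_yf-z^1+\nabla_{yy}f\,p\le0,\qquad\nabla_yg-z^2+\nabla_{yy}g\,r\le0,\qquad(y^2)^T[\nabla_yg-z^2+\nabla_{yy}g\,r]\ge0.$$

**Dual problem (SMND).** With $f$ evaluated at $(u^1,v^1)$ and $g$ at $(u^2,v^2)$, maximize

$$\begin{aligned}H={}&f-S(v^1\mid D_1)-(u^1)^T[\nabla_xf+\nabla_{xx}f\,q]-\tfrac12q^T\nabla_{xx}f\,q\\&+g-S(v^2\mid D_2)+(u^2)^Tw^2-\tfrac12s^T\nabla_{xx}g\,s\end{aligned}$$

subject to $w^i\in C_i$ and

$$\nabla_xf+w^1+\nabla_{xx}f\,q\ge0,\qquad\nabla_xg+w^2+\nabla_{xx}g\,s\ge0,\qquad(u^2)^T[\nabla_xg+w^2+\nabla_{xx}g\,s]\le0.$$

Each program splits into a Wolfe block with kernel $f_1=f$ and a Mond-Weir block with kernel $f_2=g$. *Weak duality* means that $G\ge H$ for all feasible solutions. Put

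$$E_1=C_1-R_+^{n_1},\qquad E_2=C_2,\qquad E_1'=D_1-R_+^{m_1},\qquad E_2'=D_2.$$

The *dual sections* are the functions $f_i(\cdot,v)+\ell^T(\cdot)$ with $\ell\in E_i$. The *primal sections* are the functions $-f_i(x,\cdot)+\ell^T(\cdot)$ with $\ell\in E_i'$. A section is *regular* if either

- it has a nondegenerate local minimizer, or
- it has a well, and the corresponding set $E_i$ or $E_i'$ has nonempty interior.

The interior condition always holds in the Wolfe block.

**Theorem 3.1 (Convexity criterion).** *Let $\psi\in C^2(R^n)$ be convex near some strict local minimizer, for example a nondegenerate one. The following are equivalent:*

(i) *$\psi$ is convex on $R^n$;*

(ii) *for every bounded set, $q^T\nabla^2\psi(u)q$ is bounded below over the Newton pairs with $u$ in that set.*

*In particular, if $\beta(\psi)<\infty$, then $\psi$ is convex. In that case it is also coercive and $\psi(u)=O(|u|^2)$ as $|u|\to\infty$.*

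The proof uses the classical transformation $e^{\tau\psi}$ and the Newton flow familiar from global inversion theory [14]. That flow need not exist here, so we use approximate flows.

*Proof.* Clearly (i) implies (ii). Assume (ii), and let the minimizer be $u_0=0$ with $\psi(0)=0$.

*Step 1: reduction.* Call $c>0$ *good* if $\Omega_c$ is bounded and convex and $\nabla^2\psi\succeq0$ on it. Small numbers are good, as is every positive number below a good one. If all positive numbers are good, (i) holds.

Suppose instead that their supremum $c$ is finite. Then $\Omega_c$ is convex and $\psi$ is convex on it. For a good $c_0<c$, convexity gives $(c_0/c)\Omega_c\subset\Omega_{c_0}$. Hence $K=\overline\Omega_c$ is compact and convex. Moreover, $x^T\nabla\psi(x)\ge c>0$ on $\partial K$.

It suffices to show that $\nabla^2\psi\succeq0$ near $K$. Indeed, this then holds on a bounded convex open set $N\supset K$. Lemma 2.4 gives $c'>c$ with $\Omega_{c'}\subset N$. Then $\Omega_{c'}=N\cap\{\psi<c'\}$, so $c'$ is good, a contradiction.

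*Step 2: an exponential transformation.* By Lemma 2.4, choose $b>c$ with $\Omega_b$ bounded and $\Omega_b\cap\{\psi\le c\}=K$. By (ii), choose $\tau>0$ such that $1+\tau q^T\nabla^2\psi(u)q>0$ for all Newton pairs with $u\in\overline\Omega_b$. Put

$$\Psi=e^{\tau\psi}/\tau,\qquad\Gamma=\nabla\Psi=e^{\tau\psi}\nabla\psi,\qquad B=\nabla^2\psi+\tau\nabla\psi\nabla\psi^T.$$

Then $\nabla^2\Psi=e^{\tau\psi}B$, which is positive semidefinite on $K$.

For every $u\in\overline\Omega_b$ there is a vector $Y_u$ with

$$B(u)Y_u=\nabla\psi(u),\qquad\nabla\psi(u)^TY_u\le1/\tau.\tag{3.1}$$

If a Newton pair $(u,q)$ exists, put $\lambda=q^T\nabla^2\psi(u)q=-\nabla\psi(u)^Tq$ and take $Y_u=-q/(1+\tau\lambda)$. Otherwise $\nabla\psi(u)$ is not orthogonal to $\ker\nabla^2\psi(u)$, and we take $Y_u$ in this kernel with $\nabla\psi(u)^TY_u=1/\tau$.

We also have

$$\mu\Gamma(x)\notin\Gamma(K)\qquad(x\in\partial K,\ \mu>1).\tag{3.2}$$

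To see this, suppose that $\mu\Gamma(x)=\Gamma(y)$ with $y\in K$, and put $d=y-x$. Convexity gives $\Gamma(x)^Td\le\Psi(y)-\Psi(x)\le0$. Therefore

$$\int_0^1d^T\nabla^2\Psi(x+td)d\,dt=(\mu-1)\Gamma(x)^Td\le0.$$

Semidefiniteness forces $\nabla^2\Psi(x+td)d=0$ on $[0,1]$. So $\Gamma(y)=\Gamma(x)$, and hence $\Gamma(x)=0$. This is impossible on $\partial K$.

*Step 3: approximate Newton flows.* For $\varepsilon>0$, consider the conditions

$$|\nabla^2\Psi\,Y-\Gamma|<\varepsilon,\qquad\nabla\psi^TY<2/\tau.\tag{3.3}$$

They are convex in $Y$, and the constant vector $Y_u$ satisfies them near $u$. Take $Y_0=0$, and choose the neighborhoods of the other points so that they avoid $0$. A partition of unity gives a smooth, compactly supported field $Y$ that vanishes at $0$ and satisfies (3.3) on $\overline\Omega_b$. Let $\Phi_t^\varepsilon$ be its flow.

Fix $t_0>0$ with $c+2t_0/\tau<b$. For $x\in K$ and $0\le t\le t_0$, the orbit of $x$ stays in $\Omega_b$, and integration of (3.3) gives

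$$\psi(\Phi_t^\varepsilon x)\le c+2t/\tau,\qquad|e^{-t}\Gamma(\Phi_t^\varepsilon x)-\Gamma(x)|\le\varepsilon.\tag{3.4}$$

By (3.2) and compactness, there is a connected open set $W\supset K$, independent of $\varepsilon$, with $\overline W\subset\Omega_b$ and $\Gamma(\overline W)\cap e^{t_0}\Gamma(\partial K)=\emptyset$. For small $\varepsilon$, (3.4) shows that $W$ misses $\Phi_{t_0}^\varepsilon(\partial K)$. Since $\Phi_{t_0}^\varepsilon$ is a homeomorphism of $R^n$ fixing $0$,

$$W\subset\Phi_{t_0}^\varepsilon(\Omega_c).\tag{3.5}$$

This has two consequences.

(a) *If $u\in W$ and $\nabla^2\Psi(u)$ is nonsingular, then $\Gamma(u')\ne\Gamma(u)$ for all $u'\in W\setminus\{u\}$.*

The map $\Gamma+\varepsilon\,\mathrm{id}$ is strictly monotone on $K$. By (3.4) and (3.5), the continuous maps

$$\Gamma_\varepsilon=e^{t_0}(\Gamma+\varepsilon\,\mathrm{id})\circ\Phi_{-t_0}^\varepsilon$$

are therefore injective on $W$ and converge uniformly there to $\Gamma$. Take a small closed ball $Q\subset W$, centered at $u$ and missing $u'$, on which $\Gamma$ is a diffeomorphism. The Brouwer degree of $\Gamma$ on $Q$ at $\Gamma(u)$ is $\pm1$. If $\Gamma(u')=\Gamma(u)$, then for small $\varepsilon$ so is the degree of $\Gamma_\varepsilon$ on $Q$ at $\Gamma_\varepsilon(u')$. This contradicts injectivity.

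(b) *If $u\in W\setminus K$, then $\Gamma(u)\ne0$ and $\mu\Gamma(u)\notin\Gamma(K)$ for all $\mu\ge1$.*

By (3.5), the backward orbit of $u$ crosses $\partial K$. Thus $u=\Phi^\varepsilon_{t_\varepsilon}x_\varepsilon$ with $x_\varepsilon\in\partial K$ and $0\le t_\varepsilon\le t_0$. By (3.4), $t_\varepsilon\ge\tau(\psi(u)-c)/2>0$. Letting $\varepsilon\to0$ along a subsequence gives $\Gamma(u)=e^t\Gamma(x)$ with $t>0$ and $x\in\partial K$. Now apply (3.2).

*Step 4: convexity of $\Psi$ near $K$.* Choose $c'>c$ with $K'=\overline\Omega_{c'}\subset W$. By (b), the set

$$\Xi=\{\mu\Gamma(y):\ \mu\ge1,\ y\in\partial\Omega_{c'}\}$$

is closed and disjoint from $\Gamma(K)$. Hence $V=\{u\in\Omega_{c'}:\Gamma(u)\notin\Xi\}$ is an open neighborhood of $K$. On $K'$, define the continuous nonnegative function

$$\Delta(u)=\max_{y\in K'}\left\{\Psi(u)+\Gamma(u)^T(y-u)-\Psi(y)\right\}.$$

Let $u\in V$, and let $y$ attain this maximum. If $y\in\partial\Omega_{c'}$, then near $y$ the set $K'$ coincides with $\{\Psi\le\Psi(y)\}$ by Lemma 2.4. The multiplier rule then gives $\Gamma(u)=\mu\Gamma(y)$ with $\mu\ge1$, contrary to $u\in V$. So $y\in\Omega_{c'}$ and $\Gamma(y)=\Gamma(u)$. If $\Delta(u)>0$, then $y\ne u$, and $\nabla^2\Psi(u)$ is singular by (a).

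Thus $\nabla^2\Psi$ is singular throughout the open set $Z=\{u\in V:\Delta(u)>0\}$. Suppose that $Z\ne\emptyset$. Lemma 2.5 gives a segment from some $u\in Z$ to some $z\in\partial Z\subset K'$ on which $\Gamma$ is constant. The graph of $\Psi$ has the same tangent hyperplane at both ends, so $\Delta(z)=\Delta(u)>0$. Also $\Gamma(z)=\Gamma(u)\notin\Xi$, so $z\notin\partial\Omega_{c'}$. Hence $z\in Z$, which is absurd. Therefore $\Delta=0$ on $V$, and $B\succeq0$ on $V$.

*Step 5: return to $\psi$.* For $u\in V$ and $d\in R^n$, (3.1) and the Cauchy-Schwarz inequality give

$$(\nabla\psi^Td)^2=(Y_u^TBd)^2\le(Y_u^TBY_u)(d^TBd)\le\tau^{-1}d^TBd.$$

So $d^T\nabla^2\psi\,d=d^TBd-\tau(\nabla\psi^Td)^2\ge0$ on $V$. By Step 1, this proves (i).

Finally, let $\kappa=\beta(\psi)<\infty$. Newton pairs satisfy $q^T\nabla^2\psi(u)q\ge2(\psi(u)-\kappa)$, so (ii) holds. Thus $\psi$ is convex and, having a well, coercive. Lemma 2.6 with $O=\{\psi>\kappa\}$ shows that $\nabla\sqrt{\psi-\kappa}$ is bounded on $\{\psi\ge\kappa+1\}$. This gives the growth estimate. □

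**Theorem 3.2 (Reduction of $F$-convexity to convexity).** *Let $\psi\in C^2(R^n)$ have a well and be second-order $F$-convex or $F$-pseudoconvex at each Newton pair. Then $\psi$ is convex and has a unique minimizer, which is nondegenerate.*

*Proof.* Let $U$ be a well, and let $u_0$ minimize $\psi$ on $\overline U$. This point is stationary, so by (2.2) we may normalize $\psi(u_0)=\beta(\psi)=\inf\psi=0$. The set of stationary points is $M=\{\psi=0\}$. Fix $0<c_0<\min_{\partial U}\psi$, and put

$$\alpha=\min\{|\nabla\psi(u)|^2:u\in\overline U,\ \psi(u)=c_0\}>0,\qquad c^*=\sup\{c:\Omega_c\text{ is bounded}\}>c_0.$$

For $c_0<b<c^*$, the map $\psi:\Omega_b\setminus M\to(0,b)$ is proper. The flow used in Lemma 2.6 retracts $\Omega_b$ onto $\Omega_b\cap\{\psi\le c_0\}$. The latter set is therefore connected, and so lies in $U$. Lemma 2.6 gives the first of the following estimates on $\Omega_{c^*}$, and the length of the descending flow line gives the second:

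$$|\nabla\psi|^2\ge\alpha\min\{1,\psi/c_0\},\qquad\operatorname{dist}(u,U)\le\psi(u)/\sqrt\alpha.\tag{3.6}$$

If $c^*$ were finite, $\Omega_{c^*}$ would be bounded, and Lemma 2.4 would contradict the definition of $c^*$. So (3.6) holds on $R^n$, the function $\psi$ is coercive, and $M$ is compact.

We use a theorem of Rebjock and Boumal [15, Theorem 2.16 and Corollary 2.17]. It states that if a $C^2$ function satisfies $|\nabla\psi|^2\ge\mu(\psi-\min\psi)$ near a minimizer, with $\mu>0$, then the minimizers form a $C^1$ submanifold near that point, whose tangent space there is the kernel of the Hessian. Hence $M$ is a compact manifold without boundary.

The remaining topological argument is that of [16]. Along the flow $\dot u=-\nabla\psi(u)$, (3.6) shows that $\psi\to0$, uniformly for bounded initial data. It also bounds the length remaining after a point $u$ by

$$\int_0^{\psi(u)}(\alpha\min\{1,t/c_0\})^{-1/2}\,dt.$$

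The flow thus converges locally uniformly to a retraction of $R^n$ onto $M$, so $M$ is contractible. A compact manifold without boundary has nonzero top homology modulo $2$, so $M$ is a single point. Its tangent space is $\{0\}$, and therefore $\nabla^2\psi(u_0)\succ0$. Theorem 3.1 now applies. □

**Theorem 3.3 (Converse of weak duality).**

(i) *If (SMND) is feasible and bounded above, every regular dual section is convex, coercive, and of at most quadratic growth. The same holds for regular primal sections if (SMNP) is feasible and bounded below. In particular, both conclusions hold if both programs are feasible and weak duality holds.*

(ii) *Suppose that both programs are feasible and satisfy the convexity hypotheses of [8, Theorem 3.1] at all feasible solutions. That is, the sections with $\ell=w^i$ and $\ell=z^i$ are second-order $F$-convex ($i=1$) or $F$-pseudoconvex ($i=2$) at the corresponding points and directions. Then every dual section with $\ell\in C_i$, and every primal section with $\ell\in D_i$, is convex if it has a well.*

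*Proof.* Let $\psi=f_i(\cdot,v)+\ell^T(\cdot)$ be a dual section, and let $(u,q)$ be a Newton pair of it. If $i=1$, write $\ell=w^1-a$ with $w^1\in C_1$ and $a\ge0$. The left side of the first dual constraint then equals $a$. If $i=2$, take $w^2=\ell$ and $s=q$. Both constraints of that block then hold with equality. In either case the block is feasible, and it contributes

$$\psi(u)-\tfrac12q^T\nabla^2\psi(u)q-S(v\mid D_i)\tag{3.7}$$

to $H$. Likewise, a Newton pair $(y,p)$ of a primal section is feasible for its block and contributes $-\psi(y)+\frac12p^T\nabla^2\psi(y)p+S(x\mid C_i)$ to $G$. Fixing a feasible point of the other block, we obtain $\beta(\psi)<\infty$ in case (i) and (2.2) in case (ii). Part (ii) follows from Theorem 3.2.

For (i), it is enough to consider dual sections. If $\psi$ has a nondegenerate local minimizer, apply Theorem 3.1. Otherwise, $\psi$ has a well and $E_i$ has nonempty interior. The well persists when $\ell$ is changed slightly. By Sard's theorem for $C^1$ maps between spaces of equal dimension, we can choose $\ell'\in E_i$ near $\ell$ such that $-\ell'$ is a regular value of $\nabla_xf_i(\cdot,v)$. The section with $\ell'$ has a nondegenerate local minimizer, so Theorem 3.1 applies to it. Convexity and the growth bound do not depend on the linear term, and the well makes $\psi$ coercive. □

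**Theorem 3.4 (Strong duality).** *Let both programs be feasible, and let weak duality hold. Suppose that, in each block, every $v$ admits a regular dual section and every $x$ admits a regular primal section. Then $f$ and $g$ are convex-concave. Both programs have optimal solutions with $p,r,q,s$ all zero, and their optimal values are equal.*

*Proof.* The first assertion follows from Theorem 3.3. Hence

$$L_i(x,y)=f_i(x,y)+S(x\mid C_i)-S(y\mid D_i)$$

is continuous and convex-concave. For $x\ge0$ and $\ell\in E_i$, we have $S(x\mid C_i)\ge\ell^Tx$. So $L_i(\cdot,0)$ is coercive on $R_+^{n_i}$. Similarly, $-L_i(0,\cdot)$ is coercive on $R_+^{m_i}$. These properties give a saddle point $(\bar x,\bar y)$ on $R_+^{n_i}\times R_+^{m_i}$ [17, Chapter VI, Proposition 2.2].

Its optimality conditions provide $\bar w\in C_i$ and $\bar z\in D_i$ with $\bar x^T\bar w=S(\bar x\mid C_i)$, $\bar y^T\bar z=S(\bar y\mid D_i)$, and

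$$\nabla_xf_i+\bar w\ge0,\quad\bar x^T(\nabla_xf_i+\bar w)=0,\quad\nabla_yf_i-\bar z\le0,\quad\bar y^T(\nabla_yf_i-\bar z)=0.$$

With zero second-order variables, this point is feasible for block $i$ of both programs. It contributes $L_i(\bar x,\bar y)$ to both objectives. Weak duality gives optimality. □

## 4. Special Cases

We first give some consequences, and then examples that delimit the results.

(i) If only the Wolfe block or only the Mond-Weir block is present, the theorems apply to the pairs of [7] or [6], as identified in [8]. If the constraints $x\ge0$ and $v\ge0$ are added, Theorem 3.3 holds for the sections with such $x$ and $v$, by the same proof.

(ii) *Under the assumptions of Theorem 3.4, a polynomial kernel has total degree at most two.*

By the growth bound, it has degree at most two in each of $x$ and $y$. Write it as $x^TA(y)x+b(y)^Tx+c(y)$, with $A(y)$ symmetric. Scaling $x$ to infinity shows that $x^TA(y)x$ is concave in $y$. It is also nonnegative, so it is constant. Scaling again shows that $b(y)^Tx$ is concave in $y$ for every $x$, so $b$ is affine.

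(iii) Consider the problem of minimizing $\theta(x)$ subject to $h(x)\le0$, with $C^2$ data on $R^n$, and put $L=\theta+y^Th$. Mangasarian's dual [3], with no restriction on the size of $q$, has the value $\sup_{y\ge0}\beta(L(\cdot,y))$. Let $(\bar x,\bar y)$ be a Karush-Kuhn-Tucker pair. Let the rows of $A$ be the gradients at $\bar x$ of the constraints with $\bar y_j>0$. Assume that $B=\nabla_{xx}L(\bar x,\bar y)$ is nonsingular and positive definite on $\ker A$.

*If weak duality holds, then $L(\cdot,y)$ is convex on $R^n$ for all $y\ge0$ near $\bar y$. If the data are also polynomials, then $\theta$ and every $h_j$, active or not, have degree at most two.*

Indeed, the implicit function theorem gives stationary points $x(y)$ of $L(\cdot,y)$ near $\bar x$. Weak duality gives $L(x(y),y)\le\theta(\bar x)$ for $y\ge0$ near $\bar y$, with equality at $\bar y$. Differentiating twice in the positive multipliers yields $AB^{-1}A^T\succeq0$. Now $R^n$ is the $B$-orthogonal direct sum of $\ker A$ and the range of $B^{-1}A^T$. Hence $B\succeq0$, and so $B\succ0$. Thus $x(y)$ is a nondegenerate local minimizer, and Theorem 3.1 applies. In the polynomial case, the terms of $L(\cdot,y)$ of degree above two vanish for an open set of $y$. Being affine in $y$, they vanish identically.

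(iv) *Theorem 3.3 has no first-order analogue.* Use only the Mond-Weir block, with $C_2=D_2=\{0\}$ and $g(x,y)=\log(1+x^2)-\log(1+y^2)$. For $r=s=0$, the constraints force $y=u=0$, so $G\ge0\ge H$. Yet all sections are regular and nonconvex.

(v) *The well cannot be omitted.* On $R^3$, put

$$\psi=\rho^2,\qquad\rho(x)=x_2-x_3-(x_1-x_3)^2.$$

Take $f=g=\psi(x)-\psi(y)$ and $C_i=D_i=\{0\}$. The vector $\nabla\psi+\nabla^2\psi\,q$ is orthogonal to $(1,1,1)$, so it vanishes whenever it is nonnegative. Its second coordinate then gives $\nabla\rho^Tq=-\rho$, whence $q^T\nabla^2\psi\,q=-\nabla\psi^Tq=2\psi$.

Thus $\beta(\psi)=\min\psi=0$, both programs are feasible, and

$$G=\psi(x^1)+\psi(x^2)\ge0\ge-\psi(v^1)-\psi(v^2)=H.$$

However, the minimizers of $\psi$ form a nonconvex set.

(vi) *In Theorem 3.1, a strict minimizer alone is not enough.* Let $P=u_1^4-u_1^2u_2^2+u_2^4$ and $\psi=\sqrt{1+P}$. This function is analytic and coercive, and its only stationary point is the origin. It is nonconvex because $\partial_{22}\psi(1,0)<0$. Euler's identity gives

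$$\nabla^2\psi(u)u=\frac{3+P}{1+P}\nabla\psi(u).$$

The expression in (2.1) therefore equals $3\sqrt{1+P}/(3+P)$, and $\beta(\psi)=3\sqrt2/4<\infty$. Small positive multiples of $\psi$ show that Theorem 3.2 fails if (2.2) is relaxed by any positive constant.

(vii) *In general, convex cannot be replaced by quadratic.* Use only the Wolfe block, with $C_1=D_1=\{0\}$, $f=\psi(x)-\psi(y)$ and $\psi(u)=\sqrt{1+u^2}$. For all $u$ and $q$,

$$\psi-u(\psi'+\psi''q)-\tfrac12\psi''q^2\le\psi-u\psi'+\tfrac12u^2\psi''=\tfrac12(3\psi^{-1}-\psi^{-3})\le1.$$

Hence $H\le0\le G$, and the assumptions of Theorem 3.4 hold.

## 5. Concluding Remarks

For regular sections, ordinary convexity is necessary for second-order weak duality. It is not sufficient, as the growth bound shows. The results concern kernels defined on the whole space, with no bound on the size of the second-order variables. They do not cover theorems that impose such a bound, as in [3]. We have not classified the sections without a well, which may be nonconvex by Section 4(v). In particular, we do not know whether a $C^2$ function satisfying (2.2) must be convex when its set of minimizers is unbounded and convex.
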